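# A Short Proof of Player-optimal Stable Regret in Many-to-one Matching Markets with Substitutability

Claude

*Autonomous unpublished manuscript*

## Abstract

In a matching market with bandit feedback, players must learn their preferences from arms that may reject them. For arms with substitutable preferences, the paper introducing the RIFLE algorithm states a player-optimal stable regret bound of $O(\max\{N',K'\}\log T/\Delta^2)$. Its proof passes through random indexing of the players, random indexing of the arms, a search for explorable arms, and a slot assignment. We show that all four steps can be omitted. The players run deferred acceptance on arbitrary lists, delete the partners they obtain, and repeat. A counting argument shows that this meets every explorable pair within $N'+K'-1$ runs, and replaying the outcomes gives the bound in every substitutable market. The algorithm is deterministic, and its analysis takes three short lemmas. We also prove the bound for RIFLE itself when every player is acceptable to some arm, and show that it can fail for RIFLE otherwise.

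## 1 Introduction

Stable matching is the standard model for markets such as hiring and admissions, in which both sides have preferences (Gale & Shapley, 1962). In its bandit version, $N$ players learn how much they value $K$ arms by being matched with them over $T$ rounds (Liu et al., 2020). Player-optimal stable regret compares a player's rewards with those from her best stable partner.

Under substitutable preferences, an arm's answer to a player depends on who else applies, and some players are refused even when they apply alone. Theorem 5.3 of the RIFLE paper (Anonymous, n.d.), which we call *the RIFLE theorem*, bounds the regret in this setting by $O(\max\{N',K'\}\log T/\Delta^2)$, for decentralized players with no common labelling of the arms. Here $N'$ and $K'$ are the maximum degrees on the two sides of the graph of acceptable pairs, and $\Delta$ is the minimum preference gap. Five of the eight lemmas in its proof serve to construct an exploration schedule.

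Our observation is that deferred acceptance, which is needed at the end in any case, also constructs the schedule. Whatever lists it is given, it never leaves both members of a listed acceptable pair unmatched. If matched pairs are deleted after each run, every run therefore removes either a given pair or one of its at most $N'+K'-2$ neighbours. This one fact replaces the five lemmas.

The resulting algorithm, PEEL, attains the bound in every market (Theorem 5.3). Since the RIFLE theorem is phrased for one algorithm, we also analyse RIFLE directly (Theorem 5.4). It satisfies the bound when every player is acceptable to some arm. Otherwise its initialization adds a term that can exceed the bound by an arbitrary factor (Proposition 5.5). A proof covering all markets must therefore change the algorithm.

## 2 Related Work

Deferred acceptance is due to Gale & Shapley (1962), and its extension to substitutable preferences to Kelso & Crawford (1982) and Roth (1984). Lemma A.1 is this classical result. We include a proof, using accumulated offers in the manner of Hatfield & Milgrom (2005).

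Liu et al. (2020) proposed exploring first and then running deferred acceptance. Zhang et al. (2022) and Kong & Li (2023) made this work in decentralized one-to-one markets with unknown gaps. Our confidence intervals and Lemma A.3 follow Kong & Li (2023). For substitutable preferences, Kong & Li (2024) bounded the player-pessimal regret by $O(NK\log T/\Delta^2)$, with a different gap. The RIFLE paper is the closest work, and contains the only earlier proof of a player-optimal bound in this setting that we know of. We take from it the notion of an explorable arm and the parameters $N'$ and $K'$. Table 1 compares the two arguments.

Table 1: Ingredients of the two proofs.

| | RIFLE paper | Theorem 5.3 below |
|---|---|---|
| Player indices | Random protocol, two lemmas | None |
| Arm indices | Random protocol, one lemma | None |
| Explorable arms and schedule | Two protocols, two lemmas | Lemma A.2 |
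| Estimation | Three lemmas | Lemma A.3 |
| Deferred acceptance | Used without proof | Lemma A.1 |
| Sub-phases of doubling length | Yes | No |
| Failure events | Three | One |
| Public information per round | The whole matching | One bit |

Several other ideas have precedents. Galvin (1995) colours the edges of a bipartite graph by repeatedly removing stable matchings. The count in Lemma A.2 is the usual one for greedy edge colouring, which also underlies Lemma B.5 of the RIFLE paper. Athanasopoulos et al. (2025) explore with a centrally computed cover by matchings, and Basu (2025) synchronizes players with shared binary flags. Our contribution is to let deferred acceptance, played in the market on arbitrary lists, discover the unknown graph and cover it at the same time.

## 3 Problem Setting

There are players $p_1,\dots,p_N$, arms $a_1,\dots,a_K$, and a horizon $T\ge2$. In each round every player proposes to one arm or, as in RIFLE, stays idle. An arm $a_j$ with applicant set $S$ accepts $\mathrm{Ch}_j(S)$, the best subset of $S$ in its fixed ranking of sets of players.

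If $a_j$ accepts $p_i$ in round $t$, her reward $X_i(t)$ is a fresh independent 1-subgaussian sample with unknown mean $\mu_{i,j}>0$. Each player's means are distinct. An unmatched player receives $0$, and we put $\mu_{i,\emptyset}=0$.

**Definition 3.1** (Substitutability). The choice function $\mathrm{Ch}_j$ is substitutable if
$$p\in\mathrm{Ch}_j(S)\ \text{ and }\ p\in S'\subseteq S\quad\Longrightarrow\quad p\in\mathrm{Ch}_j(S').\tag{S}$$

This is the RIFLE paper's definition, applied once for each player of $S\setminus S'$, and we assume it for every arm. Because $\mathrm{Ch}_j(S)$ is the best subset of $S$, we also have consistency (see Aygün & Sönmez, 2013):
$$\mathrm{Ch}_j(S)\subseteq S'\subseteq S\quad\Longrightarrow\quad\mathrm{Ch}_j(S')=\mathrm{Ch}_j(S).\tag{C}$$

Call $(p_i,a_j)$ *explorable* if $p_i\in\mathrm{Ch}_j(\{p_i\})$, and let $\mathcal E_i$ be the set of arms explorable for $p_i$. We assume some pair is explorable, since otherwise there is no regret. Taking $S'=\{p_i\}$ in (S) and in (C) gives:

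> **(E)** Only explorable pairs are ever matched. If $p_i$ proposes to an arm in $\mathcal E_i$, that arm accepts somebody.

A *matching* $m$ gives each player an arm $m_i$, or $m_i=\emptyset$, so that the set $m_j^{-1}$ of players at $a_j$ satisfies $\mathrm{Ch}_j(m_j^{-1})=m_j^{-1}$. By (C), the outcome of every round is a matching. A pair $(p_i,a_j)$ *blocks* $m$ if $\mu_{i,j}>\mu_{i,m_i}$ and $p_i\in\mathrm{Ch}_j(m_j^{-1}\cup\{p_i\})$. A matching with no blocking pair is *stable*. By Lemma A.1, one stable matching $\bar m$ is best for all players at once. The regret of $p_i$ is
$$\bar R_i(T)=\mathbb E\left[\sum_{t=1}^T\big(\mu_{i,\bar m_i}-X_i(t)\big)\right].$$

Players know $N$, $K$ and $T$, and observe their own acceptances and rewards. They share no labelling of players or arms. The RIFLE paper makes each round's matching public. We use only whether the round was *silent*, meaning that nobody was matched.

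## 4 Algorithm

PEEL has two phases, both built on one subroutine.

### 4.1 Deferred Acceptance

Each player supplies a private ordered list $L_i$ of arms.

**Algorithm 1** $\mathrm{DA}(L_i)$, from the view of $p_i$

1. For $NK+1$ rounds, propose to the first arm of $L_i$ that has not rejected $p_i$ during this call. Stay idle if there is none.
2. Return the arm that accepted $p_i$ in the last round, or $\emptyset$.

### 4.2 Peeling Phase

This phase ignores rewards. It produces matchings $m^1,\dots,m^R$, of which each player stores her own part.

**Algorithm 2** Peeling, from the view of $p_i$

1. Let $L_i$ list all $K$ arms in any order.
2. For $r=1,2,\dots$:
   - Set $m_i^r\leftarrow\mathrm{DA}(L_i)$.
   - If the last round of this call was silent, set $R\leftarrow r-1$ and end the phase.
   - If $m_i^r\neq\emptyset$, delete $m_i^r$ from $L_i$.

Lemma A.2 shows that the arms deleted by $p_i$ are exactly $\mathcal E_i$, so she now knows this set.

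### 4.3 Explore-then-commit Phase

Let $\hat\mu_{i,j}(s)$ be the average of the first $s$ rewards that $p_i$ records from $a_j$, and put
$$I_{i,j}(s)=\big[\hat\mu_{i,j}(s)-w_s,\ \hat\mu_{i,j}(s)+w_s\big],\qquad w_s=\sqrt{6\log T/s}.$$

**Algorithm 3** Explore-then-commit, from the view of $p_i$

1. For cycle $s=1,2,\dots$:
   - For $r=1,\dots,R$, propose to $m_i^r$ and record the reward. Stay idle if $m_i^r=\emptyset$.
   - In one further *check round*, stay idle if the intervals $I_{i,j}(s)$, $a_j\in\mathcal E_i$, are pairwise disjoint. Otherwise propose to any arm in $\mathcal E_i$.
   - If the check round was silent, go to Step 2.
2. Call DA with $\mathcal E_i$ listed in decreasing order of $\hat\mu_{i,j}(s)$, and repeat the resulting assignment in all remaining rounds.

Both loops end on a public signal, so the players stay synchronized.

## 5 Theoretical Results

The parameters are those of the RIFLE theorem.

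**Definition 5.1** (Degrees). Let $N'=\max_j|\{i:a_j\in\mathcal E_i\}|$, $K'=\max_i|\mathcal E_i|$, and $M=\max\{N',K'\}$.

**Definition 5.2** (Gap). Let $\Delta$ be the minimum of $|\mu_{i,j}-\mu_{i,j'}|$ over all players $p_i$ and distinct $a_j,a_{j'}\in\mathcal E_i$. An empty minimum is $\infty$.

As in the RIFLE paper's passage from its Equation (10) to its theorem, $O(\cdot)$ treats the means as bounded and omits additive terms depending only on $N$ and $K$. The multiplicative constant is absolute.

**Theorem 5.3.** *In every market with substitutable preferences, PEEL gives every player $p_i$*
$$\bar R_i(T)\le\mu_{i,\bar m_i}\,(N'+K')\left(\frac{96\log T}{\Delta^2}+4NK\right)=O\!\left(\frac{\max\{N',K'\}\log T}{\Delta^2}\right).$$

The complete proof is Appendix A. The coefficient $96(N'+K')$ is at most the $192M$ in the RIFLE paper. Our additive term is $O(MNK)$. Theirs is $O(MNK'+NK)$ plus the length of the initialization, which includes a player-indexing budget of
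$$T_0=\left\lceil\frac{\log(NT)}{-\log(1-q)}\right\rceil,\qquad q=\frac1K\Big(1-\frac1K\Big)^{N-1},$$
at their tolerance $\epsilon=1/T$. This budget grows with $\log T$ and is exponential in $N/K$. It appears in their Equation (7) and is dropped in their last step. The next two results, proved in Appendix B, account for it.

**Theorem 5.4** (RIFLE itself). *Let $K\ge2$, so that $q>0$. Assume, as the RIFLE paper does, that every arm is explorable for some player. Then RIFLE gives every player $p_i$*
$$\bar R_i(T)\le O\!\left(\frac{\max\{N',K'\}\log T}{\Delta^2}\right)+\mu_{i,\bar m_i}\,T_0\cdot\mathbf 1\{\text{some player has no explorable arm}\}.$$

**Proposition 5.5** (An extra term is necessary). *For each $K\ge4$ there is such a market, with means in $(0,1]$, $N'=K'=2$ and $\Delta=1/2$, in which RIFLE has $\bar R_1(T)\ge(K/16)\log T$ for all large $T$, however $T_0$ is chosen.*

If the constant in the RIFLE theorem is allowed to depend on the market, then Theorem 5.4 proves that theorem with no exception. If the constant is absolute, the exception is unavoidable for RIFLE, and Theorem 5.3 removes it by changing the algorithm.

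## 6 Conclusions

Repeated deferred acceptance finds the explorable pairs and schedules them in at most $N'+K'-1$ rounds per cycle. The player-optimal regret bound then follows from one concentration estimate, with no indices or randomization. We have not tried to minimize the additive term, and we leave open whether the public bit can be removed at the same rate.

## References

Anonymous. Player-optimal stable regret for bandit learning in many-to-one matching markets with substitutability. Manuscript, n.d. (The RIFLE paper.)

A. Athanasopoulos, A.-M. George, and C. Dimitrakakis. Probably correct optimal stable matching for two-sided markets under uncertainty. *AAMAS*, 2025. arXiv:2501.03018.

O. Aygün and T. Sönmez. Matching with contracts: Comment. *American Economic Review*, 103(5), 2013.

S. Basu. Competing bandits in matching markets via super stability. *ICML*, 2025. arXiv:2506.15926.

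D. Gale and L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 69(1), 1962.

F. Galvin. The list chromatic index of a bipartite multigraph. *Journal of Combinatorial Theory, Series B*, 63(1), 1995.

J. W. Hatfield and P. R. Milgrom. Matching with contracts. *American Economic Review*, 95(4), 2005.

A. S. Kelso and V. P. Crawford. Job matching, coalition formation, and gross substitutes. *Econometrica*, 50(6), 1982.

F. Kong and S. Li. Player-optimal stable regret for bandit learning in matching markets. *SODA*, 2023. arXiv:2307.10890.

F. Kong and S. Li. Improved bandits in many-to-one matching markets with incentive compatibility. *AAAI*, 2024. arXiv:2401.01528.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

L. T. Liu, H. Mania, and M. I. Jordan. Competing bandits in matching markets. *AISTATS*, 2020. arXiv:1906.05363.

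A. E. Roth. Stability and polarization of interests in job matching. *Econometrica*, 52(1), 1984.

Y. Zhang, S. Wang, and Z. Fang. Matching in multi-arm bandit with collision. *NeurIPS*, 2022.

## A Proof of Theorem 5.3

We quote one result, the subgaussian tail bound. If $\hat\mu$ is the average of $s$ independent 1-subgaussian variables with mean $\mu$, then $\mathbb P(|\hat\mu-\mu|>w)\le2e^{-sw^2/2}$ for $w>0$ (Lattimore & Szepesvári, 2020, Corollary 5.5).

### A.1 Analysis of Deferred Acceptance (Algorithm 1)

**Lemma A.1** (Classical). *Let $m$ be the matching returned by a call of DA.*

1. *If $a_j\in L_i$, and $p_i$ is unmatched or lists $a_j$ before $m_i$, then $p_i\notin\mathrm{Ch}_j(m_j^{-1}\cup\{p_i\})$.*
2. *If every $L_i$ is $\mathcal E_i$ in decreasing order of true mean, then $m$ is stable and every player weakly prefers it to every stable matching. That is, $m=\bar m$.*

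*Proof.* (1) Each pair produces at most one rejection. So one of the $NK+1$ rounds has no rejection, and all later rounds repeat it. In particular, a player $p_i$ as in the statement has already proposed to $a_j$.

Let $S_t$ be the applicants of $a_j$ in round $t$ of the call, and let $P_t=S_1\cup\dots\cup S_t$. We show by induction that $\mathrm{Ch}_j(S_t)=\mathrm{Ch}_j(P_t)$, which is trivial for $t=1$. Take $p\in\mathrm{Ch}_j(P_t)$. If $p\notin P_{t-1}$, then $p\in S_t$. Otherwise (S) gives $p\in\mathrm{Ch}_j(P_{t-1})=\mathrm{Ch}_j(S_{t-1})$, so $p$ was accepted and proposes again. Hence $\mathrm{Ch}_j(P_t)\subseteq S_t\subseteq P_t$, and (C) completes the induction.

In the last round, $\mathrm{Ch}_j(P_t)=m_j^{-1}$ and $p_i\in P_t$. By (C), $\mathrm{Ch}_j(m_j^{-1}\cup\{p_i\})=m_j^{-1}$, which does not contain $p_i$.

(2) Explorable pairs do not block $m$ by (1), and other pairs cannot block by (S). So $m$ is stable. Let $m'$ be any stable matching. A player's $m'$-partner is explorable, hence on her list, so it suffices to show that it never rejects her.

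Suppose this holds before the current round. Let $S$ be the current applicants of $a_j$, and let $B$ be its players in $m'$. Each $p\in S\setminus B$ is proposing to her best arm that has not rejected her, so she strictly prefers $a_j$ to her assignment in $m'$. Stability gives $p\notin\mathrm{Ch}_j(B\cup\{p\})$, and then (S) gives $p\notin\mathrm{Ch}_j(B\cup S)$. Thus $\mathrm{Ch}_j(B\cup S)\subseteq B$, and (C) gives $\mathrm{Ch}_j(B\cup S)=\mathrm{Ch}_j(B)=B$. By (S), every player of $B\cap S$ is accepted. ∎

### A.2 Analysis of the Peeling Phase (Algorithm 2)

**Lemma A.2** (Peeling). *The matchings $m^1,\dots,m^R$ partition the set of explorable pairs, and $R\le N'+K'-1$.*

*Proof.* Every matched pair is explorable by (E). It is then deleted, so it appears in no later call.

Suppose an explorable pair $(p_i,a_j)$ is still listed when a call begins. The call matches $p_i$ or $a_j$, since otherwise Lemma A.1(1) would give $p_i\notin\mathrm{Ch}_j(\{p_i\})$. So the phase continues, and an explorable pair containing $p_i$ or $a_j$ is deleted. There are at most $N'+K'-1$ such pairs, including $(p_i,a_j)$. Hence $(p_i,a_j)$ is deleted within $N'+K'-1$ calls.

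Once all explorable pairs are deleted, the next call matches nobody and ends the phase. ∎

### A.3 Analysis of the Explore-then-commit Phase (Algorithm 3)

Regard the recorded rewards of each pair as drawn in advance. Let $\mathcal F$ be the event that $\mu_{i,j}\notin I_{i,j}(s)$ for some $i$, $j$ and $s\le T$. Put $n=\lfloor96\log T/\Delta^2\rfloor+1$.

**Lemma A.3** (Estimation). *We have $T\,\mathbb P(\mathcal F)\le NK$. Outside $\mathcal F$, a player's intervals for two distinct explorable arms are disjoint once each uses at least $n$ samples. Whenever they are disjoint, they are ordered as the true means are.*

*Proof.* Each interval misses its mean with probability at most $2T^{-3}$. So $T\,\mathbb P(\mathcal F)\le2NK/T\le NK$. Outside $\mathcal F$ each interval contains its mean, which proves the claim about order. Every point of $I_{i,j}(s)$ is then within $2w_s$ of $\mu_{i,j}$, and $2w_s<\Delta/2$ for $s\ge n$. This proves disjointness. ∎

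### A.4 Proof of Theorem 5.3

Let $W$ count the rounds $t\le T$ whose outcome is not $\bar m$. Mean rewards are nonnegative, so
$$\bar R_i(T)\le\mu_{i,\bar m_i}\,\mathbb E[W].\tag{1}$$

Peeling takes $(R+1)(NK+1)$ rounds, and each later cycle takes $R+1$. Each $m^r$ is a matching, so it is accepted in full when replayed. By Lemma A.2, a cycle therefore records exactly one reward for every explorable pair. By (E), a check round is silent exactly when every player's intervals are pairwise disjoint.

Outside $\mathcal F$, Lemma A.3 shows that at most $n$ cycles are played and that the final lists are in the true order. By Lemma A.1(2), the outcome is $\bar m$ after $NK$ further rounds. On $\mathcal F$ we use $W\le T$. Hence
$$\mathbb E[W]\le(R+1)(NK+1+n)+NK+T\,\mathbb P(\mathcal F)\le(N'+K')\left(\frac{96\log T}{\Delta^2}+4NK\right),$$
using $R+1\le N'+K'$ and $N'+K'\ge2$. Together with (1), this proves the theorem. ∎

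## B Analysis of RIFLE

This appendix is not needed for Theorem 5.3. RIFLE has the following steps.

1. **Player indices.** Unindexed players propose uniformly at random. A player who is the only one accepted by her arm takes a new index and goes idle. The step ends when all players are indexed, or after $T_0$ rounds. Players left unindexed take no part in Steps 3 and 4.
2. **Arm indices.** Players propose uniformly among the unindexed arms, and each arm that accepts somebody takes a new index. The step ends when all arms are indexed, or after $T_1=\lceil K\log(KT)\rceil$ rounds.
3. **Schedule.** A round robin of $\max\{N,K\}$ rounds lets each indexed player try each arm alone. Then each explorable pair in turn takes one of $2M$ slots not yet used by its player or its arm. This takes at most $2MNK'$ more rounds.
4. **Explore-then-commit.** Sub-phase $\ell=1,2,\dots$ cycles through the slots for $2^\ell$ rounds. Then $N$ signalling rounds reveal whether every player's intervals, as in Section 4.3, are disjoint. If so, the players run deferred acceptance on their estimated rankings until the horizon.

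Where that paper's pseudocode and prose differ, we follow the prose. Thus Step 2 stops once all arms are indexed, and a pair takes only one slot. Signals are sent to explorable arms and are awaited from all indexed players.

### B.1 Proof of Theorem 5.4

In each round of Step 1, an unindexed player with an explorable arm proposes to it alone with conditional probability at least $q$. If all such players become indexed, then in each round of Step 2 an unindexed arm receives an explorable proposal with conditional probability at least $1/K$. By (E), it is then indexed.

So the probability that a budget expires with such a player or an arm unindexed is at most
$$N(1-q)^{T_0}+Ke^{-T_1/K}\le2/T.$$
This event contributes at most $2$ to $\mathbb E[W]$. Summing the geometric waiting times, Steps 1 and 2 otherwise contribute at most $N/q+K^2$, plus $T_0$ if some player has no explorable arm.

In Step 3, at most $N'+K'-2<2M$ slots are unavailable to a pair, so every explorable pair gets one. Let $\ell^*$ be the first $\ell$ with $2^\ell\ge2Mn$. Sub-phase $\ell^*$ alone gives each such pair $n$ samples. Outside $\mathcal F$, Lemma A.3 shows that exploration ends by then, with correct rankings. Since $2^{\ell^*}<4Mn$, and $N\le2^\ell$ for $\ell\ge N$, its length is at most
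$$\sum_{\ell\le\ell^*}(2^\ell+N)\le16Mn+N^2.$$

By Lemma A.1, the outcome is $\bar m$ after $NK$ more rounds. Finally, $\mathcal F$ contributes at most $NK$. Therefore
$$\mathbb E[W]\le16Mn+T_0\cdot\mathbf 1\{\text{some player has no explorable arm}\}+C(N,K),$$
where $C(N,K)$ depends only on $N$ and $K$. Inequality (1) holds for any algorithm, and it finishes the proof. ∎

### B.2 Proof of Proposition 5.5

Take $N=K+1$, and write $p_0=p_K$ and $a_{K+1}=a_1$. Arm $a_j$ ranks $\{p_j\}$ first, $\{p_{j-1}\}$ second, and $\emptyset$ third. These preferences are substitutable. For $i\le K$, set $\mu_{i,i}=1$ and $\mu_{i,i+1}=1/2$. Choose all other means distinct in $(0,1/2)$. Then $N'=K'=2$, $\Delta=1/2$ and $\bar m_1=a_1$, so no outcome gives $p_1$ negative expected regret.

No arm accepts $p_{K+1}$, so Step 1 uses its whole budget. In each of its rounds, $p_1$ is idle or proposes uniformly, and earns at most $3/(2K)\le1/2$ in expectation.

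If $T_0\ge(K/8)\log T$, her regret is at least $\tfrac12\min\{T_0,T\}$, which is at least $(K/16)\log T$ for large $T$.

Otherwise, she misses both of her explorable arms throughout Step 1 with probability
$$(1-2/K)^{T_0}\ge e^{-4T_0/K}\ge T^{-1/2}.$$
She then earns nothing after Step 2. Her regret is thus at least $T^{-1/2}(T-T_0-T_1)$, which exceeds $(K/16)\log T$ for large $T$. ∎
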